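# Dichotomies for Observational and Mazurkiewicz Fixpoints in Second-Order HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking the least fixpoint fragment of Hyper²LTL is undecidable, and the known partial algorithm approximates the quantified sets by iteration and by regular invariants. We classify two families of fixpoints. *Observational* definitions, which include common knowledge, range over system traces and compare them by positive combinations of equalities between observations. Every such definition falls into one of two cases, and one can decide which. Either it converges in a fixed number of rounds on all systems, or there is a single finite system on which model checking with this definition is equivalent to truth in second-order arithmetic and the existence of a regular invariant is undecidable. For trace properties of *Mazurkiewicz* classes, we classify all symmetric independence relations. For a fixed transitive forest, the existence of an ω-regular invariant is decidable in time polynomial in the given Büchi automata. For every other relation it is undecidable.

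## 1 Introduction

Since Clarkson and Schneider drew attention to requirements that relate several executions [11], their automatic verification has largely rested on one fact: quantification over traces preserves regularity. This is why HyperLTL [10] can be model checked with automata. Common knowledge escapes this framework, because it concerns all traces that are reachable through a chain of indistinguishable traces.

Beutner, Finkbeiner, Frenkel, and Metzger [6] introduced Hyper²LTL to express such properties by quantification over sets of traces. If agent $i$ observes the propositions $P_i$, the set relevant for common knowledge on $\pi$ is the least $Y$ that contains $\pi$ and satisfies

$$\forall \pi_1\in Y.\ \forall \pi_2\in\mathfrak S.\ \Big(\bigvee_i \square(\pi_1=_{P_i}\pi_2)\Big)\to \pi_2\triangleright Y. \tag{1}$$

Here $\mathfrak S$ is the set of system traces and $\triangleright$ denotes membership. Their algorithm approximates such sets from below by iteration, and from above by learning regular invariants.

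The algorithm cannot always terminate, since model checking the least fixpoint fragment is equivalent to truth in second-order arithmetic [19]. That lower bound, however, concerns the fragment as a whole. In an application the fixpoint is given, and one would like to know what is possible for *that* fixpoint. Is there a complete algorithm? If the search for an invariant does not stop, can one tell whether there is anything to find?

In this paper, we first answer both questions for every *observational* definition. These definitions generalize (1) to any number of sets, parameters, and rules with several premises. Their variables range over system traces. Their conditions are positive combinations of equalities between observable propositions and LTL tests on the remaining propositions.

We show that there is no middle ground (Theorem 1). If the iteration converges within a fixed number of rounds, the definition is first-order. If it does not, the definition can compute connected components of arbitrary graphs. It is then, by itself and on one fixed system, as hard as the entire fragment. So for an observational definition, plain iteration is a decision procedure whenever any decision procedure exists.

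We then turn to Mazurkiewicz traces, the application for which the experiments of [6] need learned invariants. Here the set is closed under swaps of independent letters, and a trace property is checked on it. We show that the existence of a regular invariant is decidable exactly when the independence relation is a transitive forest (Theorem 2). For each fixed such relation the procedure runs in polynomial time on Büchi automata, and an explicit sequence of overapproximations succeeds whenever any regular invariant does.

The two theorems do not classify the whole least fixpoint fragment. The first dichotomy is in fact false there: one test comparing two observable propositions by implication breaks it (Proposition 1).

## 2 Preliminaries

Let $\mathrm{AP}$ be a finite set of propositions and $\Sigma=2^{\mathrm{AP}}$.

*Transition systems and automata.* Systems $\mathcal T$ are finite, have states labeled by $\Sigma$, and have at least one trace. A nonempty subset of $\Sigma^\omega$ has the form $\mathit{Traces}(\mathcal T)$ iff it is ω-regular and topologically closed. A relation on traces is ω-regular if a nondeterministic Büchi automaton (NBA) accepts it when reading the traces synchronously.

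*Trace quantifiers.* A quantifier $\exists\pi\in X$ or $\forall\pi\in X$ ranges over the system traces ($X=\mathfrak S$), all traces ($X=\mathfrak A$), or a set variable. Bodies are LTL formulas over indexed propositions $a_\pi$. We write $\pi=_P\pi'$ for $\bigwedge_{a\in P}(a_\pi\leftrightarrow a_{\pi'})$. Quantifiers over $\mathfrak A$ can guess a run of an NBA, so they define every ω-regular relation. Every ultimately periodic trace $t$ is defined by an LTL formula, which we write as $\pi=t$.

*Least fixpoints.* Following [6], a *definition* $\mathcal D$ has parameters $\bar\pi=\pi_1,\dots,\pi_l$, set variables $Y_1,\dots,Y_k$, and finitely many rules

$$\forall\dot\pi_1\in X_1\dots\forall\dot\pi_n\in X_n.\ \psi_{\mathit{step}}\to\dot\pi_M\triangleright Y_j .$$

Here $X_i\in\{\mathfrak S,\mathfrak A,Y_1,\dots,Y_j\}$, and $\psi_{\mathit{step}}$ is quantifier-free and may mention the parameters. A *match* assigns to each $\dot\pi_i$ an element of $X_i$ so that $\psi_{\mathit{step}}$ holds. Its *head* is the value of $\dot\pi_M$.

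The *stages* start with $Y_j^0=\emptyset$. Stage $Y_j^{r+1}$ adds the heads of all matches of rules for $Y_j$ over stage $r$. The unions of the stages are the least sets satisfying the rules. We call $\mathcal D$ *bounded* if there is an $N$ such that stages $N$ and $N+1$ agree for all systems and all choices of system traces as parameters.

A *$\mathcal D$-formula* defines its set variables by copies of $\mathcal D$ whose parameters are bound to system traces. Its other trace quantifiers and its body are unrestricted. It is *universal* if it has the form $\forall\bar\pi\in\mathfrak S.\ \mathcal D.\ \forall\pi\in Y_j.\ \psi$ with $\psi$ quantifier-free.

*Regular invariants.* A *regular invariant* for a universal formula on $\mathcal T$ consists of ω-regular relations $R_1,\dots,R_k\subseteq(\Sigma^\omega)^{l+1}$. For all system traces $\bar t$, the sets $R_i(\bar t)$ must satisfy the rules, and $\psi$ must hold on every trace in $R_j(\bar t)$. An invariant proves the formula. Candidates can be checked with automata, so existence is semi-decidable.

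## 3 Observational Fixpoints

We partition $\mathrm{AP}$ into *observable* propositions $O$ and *hidden* propositions $H$. A definition is *observational* if its rules do not mention $\mathfrak A$ and each $\psi_{\mathit{step}}$ is built with $\wedge$ and $\vee$ from

- equalities $\square(a_\pi\leftrightarrow b_{\pi'})$ with $a,b\in O$, and
- tests $\theta(\pi)$, where $\theta$ is any LTL formula over $H$.

**Theorem 1.** *Let $\mathcal D$ be observational. It is decidable whether $\mathcal D$ is bounded.*

1. *If $\mathcal D$ is bounded, every $\mathcal D$-formula is effectively equivalent to a first-order formula. Model checking is decidable, and every universal $\mathcal D$-formula that holds on a system has a regular invariant there.*
2. *If $\mathcal D$ is unbounded, there is a system $\mathcal T_{\mathcal D}$ on which*
   - *(a) model checking universal $\mathcal D$-formulas is undecidable, and one of them holds but has no regular invariant;*
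   - *(b) it is undecidable whether a universal $\mathcal D$-formula has a regular invariant;*
   - *(c) model checking $\mathcal D$-formulas is computably equivalent to truth in second-order arithmetic.*

*Example 1.* Definition (1) is observational with $H=\emptyset$. If some $P_i$ is contained in all the others, it converges in two rounds. Otherwise, let $P_1$ and $P_2$ be distinct minimal observation sets. Form a chain of traces in which each trace copies its predecessor alternately on $P_1$ and on $P_2$, and uses fresh sequences elsewhere. Non-adjacent traces agree only on $P_1\cap P_2$, which contains no $P_i$. So the definition is unbounded.

### 3.1 Instances

We first abstract from time. Let $\Lambda$ be the finite set of satisfiable truth assignments to the tests of $\mathcal D$. An *instance* has a set of *values*, a set of *facts*, and $l$ distinguished facts, the parameters. Each fact has a label in $\Lambda$ and one value for every $a\in O$. Distinct facts may have the same label and values, and we then call them *twins*.

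The rules apply to instances, with $\mathfrak S$ ranging over all facts. The *color* of a fact $f$ in an instance $F$ is $\{j\mid f\in Y_j(F)\}$.

Given a map $h$ from the values of $F$ to those of $F'$, an *image* of a fact is a fact of $F'$ with the same label and the mapped values. We call $h$ a *homomorphism* if every fact has an image and the $i$th parameter of $F'$ is an image of the $i$th parameter of $F$. Step formulas are positive, so induction on $r$ gives:

> **(H)** Under a homomorphism, every image of a fact in $Y_j^r(F)$ lies in $Y_j^r(F')$.

In particular, twins belong to the same stages.

A system with chosen parameters is an instance. Its facts are the traces, and the value of $a$ is the sequence of truth values of $a$. Conversely, every finite instance arises from a system, up to merging twins. To see this, replace the values by distinct ultimately periodic sequences and each label by an ultimately periodic word over $2^H$ realizing it.

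From now on, $n$ is the largest number of quantified variables in a rule, and $w=(n+l+1)|O|$. A *tree decomposition* of an instance is a tree of bags of values such that the values of each fact lie in one bag and the bags containing a given value are connected. We call $(F,f,j)$ *critical* if

- $F$ is finite and $f\in Y_j(F)$;
- deleting any fact other than $f$ and the parameters destroys this membership;
- $F$ has a tree decomposition whose bags have at most $w$ values and all contain the values of $f$ and of the parameters.

**Lemma 1.** *$\mathcal D$ is unbounded iff there are critical triples with arbitrarily many facts. This is decidable.*

The proof uses standard Datalog arguments and is given in Appendix A.

### 3.2 Unbounded Definitions Compute Connectivity

Fix a finite set $A$ of values, the *core*. A *piece* consists of finitely many facts and values, including $A$, with a left and a right tuple of *ports* of equal length. All ports are distinct and lie outside $A$. The product $PQ$ is the union of copies of $P$ and $Q$ that share $A$, in which the right ports of $P$ are identified with the left ports of $Q$. The copies are otherwise disjoint.

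An initial piece $U$ has only right ports and contains the parameters, whose values lie in $A$. A final piece $V$ has only left ports. Thus $UPV$ is an instance.

Membership in $Y_j$ is definable in monadic second-order logic (MSO) on the structure of facts and values. Write $P\sim P'$ if two pieces, with constants for the core and the ports, satisfy the same MSO sentences up to the quantifier rank of these formulas. The theory up to a given rank of a structure glued along constants is determined by the corresponding theories of its parts [16]. Hence $\sim$ is a congruence, its index is bounded in terms of the number of constants, and:

> **(R)** If $P\sim P'$, each fact of $U$ and of $V$ has the same color in $UPV$ as in $UP'V$.

**Lemma 2.** *If $\mathcal D$ is unbounded, there are pieces $U,C,C^-,V$ with $C\sim CC$, a fact $f$ of $U$, and an index $j$ such that for all $p,q\ge1$,*

$$f\in Y_j(UC^pV)\quad\text{and}\quad f\notin Y_j(G_{p,q}),\qquad\text{where } G_{p,q}=UC^pC^-C^qV .$$

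*Proof.* Take a sufficiently large critical triple $(F,f,j)$. By duplicating bags, make its decomposition a rooted binary tree in which each fact other than $f$ and the parameters is assigned to its own node.

Descend from the root, always into a child whose subtree has the most facts. A count of $t$ facts drops to no less than $(t-1)/2$ in one step. So the branch contains a long sequence of nodes with strictly decreasing counts. By the sunflower lemma, a long subsequence has bags of equal size whose pairwise intersections all equal one set $A$. Order each of these bags, minus $A$, as a tuple of ports.

For two selected nodes, the facts in the subtree of the upper one but not of the lower one form a nonempty piece. Since bags separate the decomposition, consecutive pieces combine by the product above. By Ramsey's theorem, there are four selected nodes such that all pieces between them are equivalent. This gives

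$$F=UC_1C_2C_3V\qquad\text{with}\qquad C_1\sim C_2\sim C_3\sim C_1C_2,$$

where we put $f$ and the parameters into $U$.

Let $C=C_1$, and obtain $C^-$ by deleting one fact from $C_2$. Then $C^p\sim C$ for all $p\ge1$. By criticality, $f\notin Y_j(UC_1C^-C_3V)$. Both claims follow from (R). ∎

Property (H) gives lower bounds on colors. The next lemma gives upper bounds. Call two facts *adjacent* if they share a value outside $A$, and define connected sets of facts accordingly.

**Lemma 3.** *Let $G$ and $W$ be instances that contain $A$ and have the same parameters, with values in $A$. Assign a subset of $\{1,\dots,k\}$ to each fact of $W$. Suppose that every connected set of at most $n$ facts of $W$ has a map into $G$ that fixes $A$ and gives each fact an image whose color is the assigned set. Then the assignment satisfies all rules. In particular, the assigned sets contain the true colors in $W$.*

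*Proof.* A match under the assignment uses at most $n$ facts. Its connected components share only values in $A$, so their maps combine into one. The images form a match in $G$. If the rule is for $Y_j$, the image of the head therefore has $j$ in its color. So $j$ is assigned to the head. ∎

Fix the pieces of Lemma 2, and put $m=2n+1$ and $G=G_{2m,2m}$. We call $C^p$ and $C^q$ the two *blocks* of $G_{p,q}$. A copy of $C$ is *inner* if it is neither first nor last in its block.

By (R), we can replace the copies before and after an inner copy by one copy each, and the other block by $C^3$, without changing the colors of that copy. So all inner copies of the left block have the same coloring, independently of $p,q\ge3$. The same holds for the right block.

**Lemma 4.** *The inner colorings of the two blocks differ.*

*Proof.* Suppose they agree. In $W=UC^{2m}V$, assign to $U$ and the first copy of $C$ their colors at the left end of $G$. Assign to the last copy and $V$ their colors at the right end of $G$. Assign the common inner coloring to all other copies.

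A connected set of at most $n$ facts lies within $n$ consecutive pieces, hence within $UC^{2m-1}$ or $C^{2m-1}V$. Both occur in $G$ with the assigned colors. Since $f\notin Y_j(G)$, Lemma 3 gives $f\notin Y_j(W)$. This contradicts Lemma 2. ∎

So there are a fact $\tau$ of $C$ and an index $i$ such that $\tau$ belongs to $Y_i$ in the inner copies of one block but not of the other. We call the first block and its inner coloring *bright*, and the second *dark*.

Let $\Gamma=(Z,E)$ be any graph with a symmetric edge relation, possibly with loops, and let $s\in Z$. We extend $G$ to an instance $W(\Gamma)$.

- Let $\bar v_s$ be the ports between copies $m$ and $m+1$ of the bright block.
- For every other vertex $z$, add a fresh tuple $\bar v_z$.
- For every edge $(z,z')$, add a fresh copy of $C^m$ with left ports $\bar v_z$ and right ports $\bar v_{z'}$. We call it a *wire*.

The *probe* of an edge is the fact $\tau$ in the first copy of $C$ on its wire.

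**Lemma 5.** *The probe of an edge belongs to $Y_i(W(\Gamma))$ iff the edge lies in the component of $s$. Moreover, let $Z'\ni s$ be any union of components. Assign to $G$ its own colors, to the wires within $Z'$ the bright coloring, and to all other wires the dark coloring. This assignment satisfies all rules.*

*Proof.* An edge in the component of $s$ lies on a closed walk from $s$, say of length $t$. Insert $tm$ further copies of $C$ into the middle of the bright block of $G$. Mapping them along the walk gives a homomorphism into $W(\Gamma)$. The probe is an image of $\tau$ in a bright inner copy, so it belongs to $Y_i$ by (H).

For the second claim, we verify the hypothesis of Lemma 3. Let $S$ be a connected set of at most $n$ facts.

If $S$ uses no value of any $\bar v_z$, it lies within $G$ or within one wire. In the first case, use the identity. In the second, map the wire to copies $2,\dots,m+1$ of the block with the same coloring.

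Otherwise, $S$ uses a value of some $\bar v_z$. Crossing a wire takes at least $m>n$ facts, so $z$ is unique. Each wire fact of $S$ lies in the first $n$ copies of a wire leaving $z$ or in the last $n$ copies of a wire entering $z$. As $m=2n+1$, these parts meet only in $A$ and $\bar v_z$, even on a loop. All wires at $z$ have the same coloring.

Map $\bar v_z$ to the middle ports of the block with that coloring. Map the leaving parts to copies $m+1,\dots,m+n$ and the entering parts to copies $m-n+1,\dots,m$. All these copies are inner. If $S$ also contains facts of $G$, then $z=s$, and we extend the map by the identity on $G$.

This proves the second claim. Taking $Z'$ to be the component of $s$ shows that no other probe is in $Y_i$. ∎

### 3.3 Proof of Theorem 1

Boundedness is decidable by Lemma 1.

**The bounded case.** Unfolding the rules defines each stage by a positive existential formula. We find a bound $N$ by testing successive stages for equivalence. It suffices to test finitely many instances, since a derivation of depth $N+1$ uses boundedly many facts.

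Replace each quantifier over $Y_j$ by a quantifier over $\mathfrak S$ guarded by the formula for stage $N$. The result is first-order and can be model checked with automata. Stage $N$ is ω-regular, so it is a regular invariant for every universal formula that holds.

**A machine.** Now let $\mathcal D$ be unbounded. Fix a deterministic two-stack machine $\mathcal M$ with three kinds of input.

- On $\#e$, it simulates the $e$th Turing machine on the empty tape and accepts or rejects as that machine does.
- On $+\langle x_1,x_2,x_3\rangle$, it decides whether $x_1+x_2=x_3$.
- On $\times\langle x_1,x_2,x_3\rangle$, it decides whether $x_1x_2=x_3$.

The numbers are written in unary on parallel tracks. The accepted and the rejected inputs $\#e$ are recursively inseparable.

Following Bennett [5], we add a third stack on which each step records its transition, including the popped symbols. Steps are then injective. The initial configuration $c_x$ for input $x$ has a blank history, so it has no predecessor.

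We allow arbitrary infinite stack contents. A configuration is coded in $\{0,1\}^\omega$ by a fixed-length code for the state, followed by fixed-length codes for the successive triples of stack symbols.

Let $\Gamma$ have these codes as vertices, together with one further ultimately periodic word $s$. Its edges are all loops, all steps in both directions, and edges in both directions between $s$ and every accepting configuration. Steps shift the stacks by bounded amounts, so $E$ is closed and ω-regular.

If $\mathcal M$ accepts $x$, then $c_x$ is in the component of $s$. Otherwise, the component of $c_x$ is exactly its run, which is finite if $\mathcal M$ rejects.

**The system.** Write $z\otimes z'$ for the interleaving $z(0)z'(0)z(1)z'(1)\cdots$. We code the values of $W(\Gamma)$ injectively, using distinct binary tags of a common length.

- A value of $G$ outside $\bar v_s$ becomes its tag followed by $0^\omega$.
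- A value of $\bar v_z$, including the case $z=s$, becomes the tag of its port index followed by $z\otimes z$.
- Any other value on the wire $(z,z')$ becomes the tag of its place in $C^m$ followed by $z\otimes z'$.

We realize each label by a fixed ultimately periodic word over $2^H$. Every fact is now a trace.

The facts of $G$ give finitely many ultimately periodic traces, among them the parameters $\bar t$. The copies of one fact of $C^m$ give the image of $E$ under a continuous finite-state transduction. This image is ω-regular, and it is closed by compactness. The union of these finitely many sets is therefore the trace set of a system $\mathcal T_{\mathcal D}$, whose instance is $W(\Gamma)$ up to merging twins.

Let $t_x$ be the trace of the probe on the loop at $c_x$. It is ultimately periodic and computable from $x$. By Lemma 5, for the parameters $\bar t$,

$$t_x\in Y_i\iff \mathcal M\text{ accepts }x. \tag{2}$$

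**Parts (a) and (b).** The universal formula

$$\varphi_x=\forall\bar\pi\in\mathfrak S.\ \mathcal D.\ \forall\pi\in Y_i.\ \neg(\bar\pi=\bar t\wedge\pi=t_x)$$

holds iff $\mathcal M$ does not accept $x$. This is not semi-decidable, whereas the existence of an invariant is. Part (a) follows.

If $\mathcal M$ accepts $x$, then $\varphi_x$ has no invariant. If $\mathcal M$ rejects $x$, apply Lemma 5 with $Z'$ the complement of the finite run on $x$. For each $j$, let $R_j(\bar t)$ contain those system traces all of whose facts are assigned $j$. For all other parameters, let $R_j$ contain every system trace.

These relations are ω-regular, since only finitely many edges are dark and they are ultimately periodic. They satisfy the rules, because a match on traces lifts to a match on facts with any prescribed fact for the head. They exclude $t_x$ from $R_i(\bar t)$. So $\varphi_x$ has an invariant, and recursive inseparability gives (b).

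**Part (c).** The upper bound holds for the whole least fixpoint fragment [19, Theorem 7.9].

For the lower bound, there are constants $\gamma,\kappa$ such that the $r$th input cell is coded in $t_x$ in a fixed-length window starting at position $\gamma+\kappa r$. Represent a set of numbers by a trace on which a fixed proposition holds exactly at the corresponding positions. Represent numbers by singletons.

The set of representations is ω-regular. So is the relation between the representations of $x_1,x_2,x_3$ and the trace $t_{+\langle x_1,x_2,x_3\rangle}$, and likewise for $\times$. By (2), quantifiers over $\mathfrak A$ and $Y_i$ thus define addition and multiplication.

A sentence of second-order arithmetic therefore translates into a quantifier prefix $\mathbb Q$ and a body $\psi$ that express it for the parameters $\bar t$. The sentence is true iff $\mathcal T_{\mathcal D}$ satisfies

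$$\exists\bar\pi\in\mathfrak S.\ \mathcal D.\ \exists\pi_0\in Y_i.\ \mathbb Q.\ (\bar\pi=\bar t\wedge\psi).$$

The quantifier for $\pi_0$ prevents vacuous truth when $Y_i$ is empty for other parameters. ∎

### 3.4 Beyond Observational Definitions

Some restriction on step formulas is necessary for Theorem 1.

**Proposition 1.** *There is an unbounded definition $\mathcal D$, observational except for one test $\square(a_\pi\to b_\pi)$, for which model checking $\mathcal D$-formulas is decidable.*

*Proof.* Let $\mathrm{AP}=O=\{a,b\}$, and write traces as pairs $(\alpha,\beta)$ of bit sequences. The set $Y$ contains the parameter. If it contains $(\alpha,\beta)$, it contains every system trace $(\beta,\beta')$ with $\beta\le\beta'$ pointwise. If some system trace has equal components, it contains all system traces.

The systems with traces $(1^r0^\omega,1^{r+1}0^\omega)$ for $r\le N$ show that the definition is unbounded.

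Now fix a system. If some trace has equal components, one round suffices. Otherwise, by compactness, there is an $r$ such that the components of every trace differ within the first $r$ positions. Each use of the second rule then increases the number of ones among those positions of the second component. So $r+1$ rounds suffice for all parameters. The stages are effectively ω-regular relations, and we compute them until they stabilize. ∎

## 4 Mazurkiewicz Traces

Let $I\subseteq\Sigma\times\Sigma$ be symmetric and irreflexive. A *swap* exchanges adjacent letters $a,b$ with $(a,b)\in I$. Let $\mathcal D_I$ define the set $Y$ of traces reachable from $\pi$ by finitely many swaps. For LTL formulas $\phi$ and $\psi$, the verification task of [6] is

$$\forall\pi\in\mathfrak S.\ \mathcal D_I.\ \forall\pi'\in Y.\ \phi(\pi)\to\psi(\pi'). \tag{3}$$

Let $L$ be the set of system traces satisfying $\phi$, and let $B$ be the set of all traces violating $\psi$. A *separator* is an ω-regular set $J$ that is closed under swaps, contains $L$, and is disjoint from $B$.

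Formula (3) has a regular invariant iff there is a separator. An invariant $R$ gives the separator $\bigcup_{t\in L}R(t)$. A separator $J$ gives the invariant $\{(t,t')\mid t\in J\Rightarrow t'\in J\}$.

We call $I$ a *transitive forest* if the letters are the nodes of a rooted forest in which $(a,b)\in I$ iff one of $a,b$ is a proper ancestor of the other. Equivalently, the graph $(\Sigma,I)$ has no induced path or cycle on four vertices [25].

**Theorem 2.** *Fix $\Sigma$ and a symmetric, irreflexive $I$.*

1. *If $I$ is a transitive forest, the existence of a separator is decidable in time polynomial in NBAs for $L$ and $B$. A separator is computable whenever one exists.*
2. *Otherwise, given a system and LTL formulas $\phi,\psi$, the existence of a regular invariant for (3) is $\Sigma^0_1$-complete. Hardness holds already for systems that satisfy (3).*

### 4.1 Canonical Overapproximations

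For $n\ge1$, let $\approx_n$ be the least congruence on $\Sigma^*$ that contains the swaps and satisfies $a^n\approx_n a^{2n}$ for all letters $a$. Put

$$J_n=\{vt\mid u,v\in\Sigma^*,\ t\in\Sigma^\omega,\ ut\in L,\ u\approx_n v\}.$$

This set contains $L$. It is closed under swaps, since $u$ and $v$ can be extended by any prefix of $t$. If $n$ divides $n'$, then $\approx_{n'}$ refines $\approx_n$.

For numbers, write $x\equiv_n y$ if $x=y$, or if both are at least $n$ and congruent modulo $n$.

**Lemma 6.** *For every $I$, each separator contains some $J_n$. If $I$ is a transitive forest, every $J_n$ is effectively ω-regular.*

*Proof.* Take an NBA for the separator. Choose $n$ such that, for each letter $a$, the words $a^n$ and $a^{2n}$ induce the same reachability relation on its states. Then every rewriting step generating $\approx_n$ preserves membership in the separator. This proves the first claim.

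Now let $I$ be a transitive forest. We use two descriptions of $\approx_n$.

> **(T)** For words over a subtree with root $r$, we have $u\approx_n v$ iff $|u|_r\equiv_n|v|_r$ and the words obtained by erasing $r$ are equivalent.
>
> **(F)** For words over a union of sibling subtrees, we have $u\approx_n v$ iff $u=u_1\cdots u_t$ and $v=v_1\cdots v_t$, where each $u_i,v_i$ are equivalent words over one subtree.

Here the trees of the whole forest also count as siblings. For (T), both conditions are preserved by rewriting, and conversely all occurrences of $r$ can be moved to the front. For (F), letters of different subtrees do not commute, and rewriting never empties a nonempty factor. So rewriting acts within the maximal factors over one subtree.

By induction, $\approx_n$ is a rational relation. Case (T) composes a rational relation with an erasing morphism and its inverse, and intersects the result with a finite union of products of regular languages. Case (F) takes a union and a star.

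Fix an NBA for $L$. Let $L_p$ be the finite words leading from an initial state to $p$, and let $L^p$ be the infinite words accepted from $p$. Then $J_n$ is the union, over $p$, of the $\approx_n$-image of $L_p$ concatenated with $L^p$. Rational relations preserve regularity, so $J_n$ is ω-regular. ∎

For transitive forests, using $J_{N!}$ as the overapproximation at precision $N$ therefore succeeds whenever any regular invariant does.

*Example 2.* Let only $a$ and $b$ commute, and take $L=(ab)^*c^\omega$ and $B=a^+(ab)^*c^\omega$. No sequence of swaps leads from $L$ to $B$. Yet there is no separator, because $(ab)^n\approx_n a^n(ab)^n$ for every $n$.

### 4.2 Deciding Whether an Invariant Exists

We must decide whether $J_n$ meets $B$ for all $n$. We do so by computing the limits of the relevant letter counts as $n$ becomes highly divisible.

**Limit counts.** Let $\mathbb K=\mathbb N\cup\{\omega+z\mid z\in\mathbb Z\}$, with the evident addition and $\omega+\omega=\omega$. The element $\omega+z$ stands for a large number that is congruent to $z$ for every modulus under consideration. Put $\mathrm{val}(x)=x$ for $x\in\mathbb N$, and $\mathrm{val}(\omega+z)=z$.

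We extend $\equiv_m$ to $\mathbb K$. Two elements are equivalent if they are equal, or if neither is a natural number below $m$ and their values are congruent modulo $m$. This is a congruence, which we apply to vectors coordinatewise.

The monoid $\mathbb K$ is generated by $1$ and $\omega-1$. A subset of $\mathbb K^d$ is *rational* if it is the set of sums along the accepting paths of a finite automaton over the $2d$ generators. We use such automata as representations.

A rational set $R$ *describes* a family $(S_n)_{n\ge1}$ of subsets of $\mathbb N^d$ if the following holds. For every $m$ there is an $n_0$ such that, for all multiples $n$ of $n_0$, the sets $R$ and $S_n$ meet the same $\equiv_m$-classes.

The next lemma turns approximate equality of two counts into exact equality in $\mathbb K$. Its proof is given in Appendix B.

**Lemma 7.** *From a rational $R\subseteq\mathbb K^d$ one can compute a rational $R'\subseteq\{g\in\mathbb K^d\mid g_1=g_2\}$ such that, for every $m$,*

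1. *each element of $R'$ is $\equiv_m$-equivalent to an element of $R$;*
2. *for some multiple $m'$ of $m$, each $g\in R$ with $g_1\equiv_{m'}g_2$ is $\equiv_m$-equivalent to an element of $R'$.*

*For fixed $d$, the computation takes polynomial time.*

**Proof of Theorem 2(1).** We consider the following pairs $(\Gamma,A)$ of sets of letters:

- the subtree rooted at a letter $r$, with $A$ the proper ancestors of $r$;
- that subtree without $r$, with $A$ consisting of $r$ and its ancestors;
- the pair $(\Sigma,\emptyset)$.

Let $p,p'$ be states of the NBA for $L$, and let $q,q'$ be states of the NBA for $B$. Consider words $u,v$ over $\Gamma\cup A$ such that $u$ leads from $p$ to $p'$, $v$ leads from $q$ to $q'$, and their projections to $\Gamma$ are $\approx_n$-equivalent. Let $S_n(\Gamma,A;p,q,p',q')$ be the set of their count vectors $(|u|_a,|v|_a)_{a\in A}$. Note that $S_{n'}\subseteq S_n$ if $n$ divides $n'$. We compute descriptions of all these families bottom-up.

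*Union of sibling subtrees.* Form a graph on the pairs $(p,q)$. For each subtree, connect $(p,q)$ to $(p',q')$ by an edge labeled with the corresponding set $S_n$. For each transition of either automaton on a letter of $A$, add an edge that moves that automaton alone and carries the corresponding unit vector.

By (F), the set for the union consists of the sums along paths in this graph. This includes the case of no subtrees. Since $\equiv_m$ is a congruence, replacing the edge labels by their descriptions gives a description of the union.

*Adding a root $r$.* Let $R$ describe the family $(S_n)$ for the subtree without $r$, and let coordinates $1$ and $2$ count $r$. By (T), the family for the subtree is obtained from

$$S_n'=\{x\in S_n\mid x_1\equiv_n x_2\}$$

by deleting these two coordinates. It suffices to show that the set $R'$ of Lemma 7 describes $(S'_n)$.

Fix $m$ and take $m'$ from Lemma 7. Let $n$ be a multiple of $m'$ and of the number $n_0$ that belongs to $m'$. Any $x\in S'_n$ is $\equiv_{m'}$-equivalent to some $g\in R$. Then $g_1\equiv_{m'}g_2$, so $x$ is $\equiv_m$-equivalent to an element of $R'$.

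Conversely, let $g'\in R'$. It is $\equiv_n$-equivalent to an element of $R$, and hence to some $x\in S_{n'}\subseteq S_n$ for a suitable multiple $n'$ of $n$. Since $g'_1=g'_2$, we have $x\in S'_n$. Also $x\equiv_m g'$, as required.

*The final test.* The set $J_n$ meets $B$ iff $S_n(\Sigma,\emptyset;p_0,q_0,p,q)$ is nonempty for some initial states $p_0,q_0$ and some states $p,q$ that accept a common infinite word. There are finitely many such tuples, and the sets shrink under divisibility. So $J_n$ meets $B$ for all $n$ iff the description for one of these tuples is nonempty. By Lemma 6, this holds iff there is no separator. If there is one, we find it by testing $J_1,J_2,\dots$ in turn.

For fixed $\Sigma$, the dimension and the number of pairs $(\Gamma,A)$ are constant. Each pair is handled in polynomial time, so the whole decision procedure is polynomial. ∎

### 4.3 All Other Independence Relations

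**Proof of Theorem 2(2).** Existence is semi-decidable, so it suffices to reduce the halting problem. Since $I$ is not a transitive forest, there are distinct letters $a,b,c,d$ with

$$(a,b),(b,c),(c,d)\in I\qquad\text{and}\qquad(a,c),(b,d)\notin I .$$

Given a deterministic counter machine, add a counter that grows in every step. Code configurations as products of prime powers, with one prime per counter and per state [14]. A step is a partial function $f$ on positive integers. It multiplies by a rational constant that depends only on divisibility by these primes. Its graph is thus semilinear, and we can compute a regular $K\subseteq\{b,c\}^*$ whose pairs $(|u|_b,|u|_c)$ form exactly this graph. The orbit of the initial code $s$ terminates if the machine halts, and it is unbounded otherwise. Let

$$L=(K\,da)^+\,(bc)^*\,d\,a^\omega,\qquad B=b^s\,d\,\big((cb)^*ad\big)^*\,c^*(cb)^+\,a\,(cb)^*\,d\,a^\omega .$$

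These sets come from an instance of (3). The system generates the topological closure of $L$, and $\phi$ says that $aa$ occurs. The set $B$ is a star-free language followed by $a^\omega$, so it is effectively definable in LTL.

Finitely many swaps transform each word of $L\cup B$ into the form

$$b^{x_0}d\,c^{y_0}a\ \ b^{x_1}d\,c^{y_1}a\ \cdots\ b^{x_k}d\,c^{y_k}a^\omega\qquad(k\ge1).$$

The tuples that arise are exactly the following:

- for $L$: $y_i=f(x_i)$ for $i<k$, and $x_k=y_k$;
- for $B$: $x_0=s$, $x_{i+1}=y_i$ for $i<k-1$, and $1\le x_k-y_k\le y_{k-1}$.

We can read off such numbers from any word with $k+1$ occurrences of $d$ and infinitely many of $a$. Let $x_i$ be the number of $b$'s preceded by exactly $i$ letters $d$. Let $y_i$ be the number of $c$'s preceded by exactly $i$ letters $a$. These numbers are invariant under swaps. Comparing $x_k$ with $y_k$ shows that (3) always holds.

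*The machine does not halt.* Given $n$, choose $k\ge1$ with $f^k(s)\ge n$. Put $x_i=f^i(s)$ and $y_i=f^{i+1}(s)$ for $i<k$. The choice $(x_k,y_k)=(n,n)$ arises from $L$, and $(2n,n)$ arises from $B$. The two words differ by replacing $b^n$ with $b^{2n}$. So every $J_n$ meets $B$, and by Lemma 6 there is no separator.

*The machine halts.* Choose $N$ larger than all values in the orbit and such that $f^N(s)$ is undefined. Let $E$ contain the words with infinitely many $a$'s and $k+1$ letters $d$, for some $k\ge1$, such that

1. $x_0=s$;
2. for each $i<\min(k-1,N)$, if $y_i<N$ then $x_{i+1}=y_i$;
3. if $k\le N$ and $y_{k-1}<N$, then $x_k\not\equiv y_k\pmod N$.

These conditions inspect boundedly many counts, up to a fixed threshold and modulus. So $E$ is ω-regular. It is invariant under swaps and contains $B$.

Suppose that a word lies in $L\cap E$. Induction gives $x_i=f^i(s)$ for $i\le\min(k-1,N)$. Since $f^N(s)$ is undefined, $k\le N$. Then $y_{k-1}=f^k(s)<N$, and condition 3 contradicts $x_k=y_k$. Hence the complement of $E$ is a separator. ∎

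## 5 Related Work

The logic, the least fixpoint fragment, and the approximation algorithm are due to Beutner et al. [6], whose learner builds on [8]. Their implementation learns safety languages. We allow all ω-regular invariants, so the incompleteness in Theorem 1 cannot be removed by a stronger learner for regular sets.

*Complexity of Hyper²LTL.* Frenkel, Regaud, and Zimmermann [19] determine the complexity of the full logic and of the least fixpoint fragment. Theorem 1 shows that every unbounded observational definition attains their bound for the fragment, on a fixed system. Finkbeiner, Frenkel, and Rohde [18] obtain decidability by restricting to tree-shaped and acyclic systems. Undecidability of temporal logic with common knowledge and perfect recall goes back to van der Meyden and Shilov [22].

*Boundedness and automatic structures.* Observational definitions are monadic Datalog programs over the facts of an instance. Decidability of boundedness is known for monadic and guarded programs [15, 7, 3], and the use of minimal models of bounded treewidth goes back to Ajtai and Gurevich [2]. Lemma 1 adapts these ideas. The contribution of Theorem 1 is that boundedness also decides the model-checking and invariant problems.

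The closest result is the dichotomy of Cuvelier and Morvan [17]: homomorphism problems from automatic structures to a fixed finite target are decidable exactly for targets with finite duality. Our rules can inspect cyclic patterns and need not correspond to a finite target. Extracting connectivity from a failure of first-order definability follows the idea of Larose and Tesson [21]. Barceló, Figueira, and Morvan [4] use reversible machines to prove undecidability of the existence of regular colorings.

*Mazurkiewicz traces.* Aalbersberg and Hoogeboom [1] show that disjointness of rational trace languages is decidable exactly for transitive forests. We borrow their pattern of an induction over the forest and a counter-machine encoding on four letters. Sakarovitch [24] shows that regularity of the closure of a regular language is decidable only when $I$, together with the identity, is transitive. Thus the existence of a sufficient invariant can be decidable where regularity of the exact closure is not.

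Choffrut and Grigorieff [9] decide separability by recognizable sets in products of a free and a free commutative monoid, which correspond to particular transitive forests. Collins, Köcher, and Zetzsche [13] study its complexity. Allowing integer coefficients for large periods, as in Lemma 7, is an idea from this line of work [9, 12]. The monoid $\mathbb K$ lets us apply it repeatedly at nested levels. To our knowledge, separability had not been classified for all independence relations.

## 6 Conclusion

We have determined how far automata-based reasoning reaches for two families of second-order hyperproperties. An observational fixpoint is either first-order or as hard as the whole least fixpoint fragment, and a tool can tell which before seeing the system. For trace properties of Mazurkiewicz classes, a tool can tell whether a regular invariant exists exactly when independence is a transitive forest. We leave open the classification for properties that compare a trace with the members of its class position by position.

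## A Additional Material for Section 3

*Proof of Lemma 1.* Suppose that $\mathcal D$ is bounded by $N$. Finite instances arise from systems up to twins, so the bound also holds for them. Every membership then has a derivation tree of depth at most $N$ and branching at most $n$. A critical instance contains only the facts of such a tree and the parameters, so its size is bounded.

Suppose that $\mathcal D$ is unbounded. Given $N$, take an instance $F_0$ with a fact $f_0\in Y_j(F_0)\setminus Y_j^N(F_0)$, and a finite derivation tree for it. Each node is a match, with one child for each premise that ranges over a set $Y_i$. Let $A_0$ contain the values of $f_0$ and of the parameters.

Take one copy of the facts of each match. These copies share $A_0$, and the values of the head of each child are identified with those of the corresponding premise of its parent. They are otherwise disjoint. Add the parameters, and let $f$ be the head at the root.

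The resulting instance maps homomorphically to $F_0$, with $f_0$ an image of $f$. The head of a child is a twin of the corresponding premise, so induction on the tree gives $f\in Y_j$. The values at each node, together with $A_0$, form a tree decomposition with bags of size at most $w$.

Delete facts other than $f$ and the parameters as long as $f\in Y_j$ remains true. This gives a critical triple, say with $t$ facts. Its iteration converges within $kt$ rounds, so (H) gives $f_0\in Y_j^{kt}(F_0)$. Hence $kt>N$, and critical triples are arbitrarily large.

For decidability, encode instances with the required decompositions as binary trees over a finite alphabet, with one marked node per fact. The other two conditions of criticality are expressible in MSO. By Courcelle's theorem [16], the encodings of critical triples form an effectively regular tree language. The number of marked nodes is unbounded iff some useful state of its automaton has a loop through a context containing a marked node. This is decidable. ∎

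## B Additional Material for Section 4

*Proof of Lemma 7.* By Parikh's theorem, $R$ is a finite union of linear sets. We can treat them separately and take a common multiple of the resulting numbers $m'$. So let

$$R=\Big\{b+\sum_{e\in P}\lambda_e e\ \Big|\ \lambda_e\in\mathbb N\Big\},$$

where $b\in\mathbb K^d$ and $P\subseteq\mathbb K^d$ is finite. Call the elements of $\mathbb K\setminus\mathbb N$ *infinite*.

For $e\in P$, define $\bar e$ coordinatewise. Put $\bar e_t=0$ if $e_t$ is the natural number $0$, and $\bar e_t=\omega-\mathrm{val}(e_t)$ otherwise. Let $\widehat R$ be the linear set with base $b$ and all periods $e$ and $\bar e$. Define

$$R'=\{g\in\widehat R\mid g_1=g_2\}.$$

**Property 1.** For every $m$ we have $\bar e\equiv_m(2m-1)e$. Substituting this into an element of $\widehat R$ gives an equivalent element of $R$.

**Property 2.** Suppose that it fails for $m$. Then for each $i\ge m$ there is

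$$g^i=b+\sum_{e\in P}\lambda^i_e e\qquad\text{with}\qquad g^i_1\equiv_{i!}g^i_2$$

that is $\equiv_m$-equivalent to no element of $R'$. Neither $g_1^i$ nor $g_2^i$ is a natural number below $i!$, since otherwise they would be equal and $g^i$ would be in $R'$.

Pass to a subsequence on which each $\lambda^i_e$ either equals a constant $c_e$, or tends to infinity with a constant residue $c_e$ modulo $m$. Let $Q\subseteq P$ contain the periods of the second kind, and put $b'=b+\sum_{e\notin Q}c_e e$. For each $t\in\{1,2\}$,

$$b'_t\text{ is infinite, or }e_t\ne0\text{ for some }e\in Q. \tag{4}$$

Otherwise $g^i_t$ would be a constant natural number, and eventually smaller than $i!$.

Let $\delta(g)=\mathrm{val}(g_1)-\mathrm{val}(g_2)$. This map is additive, and $\delta(\bar e)=-\delta(e)$. Consider the coset

$$D=\Big\{\delta(b')+\sum_{e\in Q}z_e\,\delta(e)\ \Big|\ z_e\in\mathbb Z,\ z_e\equiv c_e\pmod m\Big\}$$

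of a subgroup $h\mathbb Z$. It contains $\delta(g^i)$, a multiple of $i!$, for infinitely many $i$. If $h\ne0$, then $h$ divides one of these factorials. If $h=0$, the only element of $D$ is divisible by all of them. In both cases $0\in D$.

Choose integers $z_e$ witnessing this, and write $z_e=\alpha_e-\beta_e$ with $\alpha_e,\beta_e\ge1$. Put

$$g'=b'+\sum_{e\in Q}(\alpha_e e+\beta_e\bar e).$$

By (4), both $g'_1$ and $g'_2$ are infinite. Since $\delta(g')=0$, they are equal, so $g'\in R'$.

Moreover, $\alpha_e e+\beta_e\bar e\equiv_m(\alpha_e+(2m-1)\beta_e)\,e$. This coefficient is at least $m$ and congruent to $c_e$ modulo $m$, and so is $\lambda^i_e$ for large $i$. Hence $g'\equiv_m g^i$ for large $i$, a contradiction.

**Computation.** We use two known bounds. For an automaton over a fixed number of letters, the Parikh image can be computed in polynomial time as a union of linear sets with polynomially bounded entries, each with at most that many periods [20]. For a linear equation in a fixed number of variables over $\mathbb N$, the minimal solutions and the minimal nonzero homogeneous solutions are polynomially bounded in the coefficients [23].

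For fixed $d$, we thus have polynomially many sets $\widehat R$, each with at most $4d$ periods. Whether a coordinate of an element of $\widehat R$ is infinite depends only on which periods have nonzero coefficients. Enumerate those supports for which coordinates $1$ and $2$ are both finite or both infinite.

For each of them, the condition $g_1=g_2$ is the single linear equation $\delta(g)=0$ in positive coefficients. After subtracting $1$ from each coefficient, exhaustive search finds its minimal solutions and minimal homogeneous solutions in polynomial time. Their images in $\mathbb K^d$ are bases and periods for $R'$. Each is a sum of polynomially many generators, so they give an automaton for $R'$ of polynomial size. ∎
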